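# The Price of Adversarial Contexts in Matching Markets Is Their Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a platform that repeatedly matches $N$ players to arms whose $d$-dimensional contexts are chosen by an adversary, and that learns the players' linear utilities from bandit feedback. Because the adversary can manufacture ties, the best known guarantee is a $\Theta(1/\log N)$ fraction of each player's optimal stable share. We show that for almost every preference profile the loss does not grow with the market, and we determine it exactly. If arms have capacity $c$ and the platform has $r$ spare seats per arm, the best fraction attainable in all markets is
$$\min\Big\{1,\ \frac{c+r}{c+d}\Big\}.$$
Thus the threshold is $1/(d+1)$ in one-to-one markets and tends to one as capacities grow. Exactly $d$ spare seats are necessary and sufficient for sublinear regret against the *undiscounted* player-optimal stable matching. A polynomial-time algorithm attains the threshold with $\tilde O(\sqrt T)$ regret, provided that arms offered together have separated contexts or that the platform starts from an estimate of constant accuracy. For nonlinear utilities, $d$ is replaced by the number of attributes the adversary controls.

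## 1 Introduction

When both sides of a market have strict and known preferences, deferred acceptance finds a stable matching that every player likes at least as much as any other stable matching (Gale and Shapley, 1962). On a labor platform, however, the players' preferences must be learned from the noisy outcomes of earlier matches (Das and Kamenica, 2005; Liu et al., 2020). The goal is then for *each* player to collect nearly its utility in that matching, called its optimal stable share.

Lin et al. (2026) studied this problem when the arms change in every round. Arm $j$ arrives with a context $x_j\in\mathbb R^d$, and player $i$ values it at $\theta_i^\top x_j$. They observed that adversarial contexts put the usual benchmark out of reach. Suppose that the top-priority player is almost indifferent between two arms, each of which is wanted by one other player. One of those two players is entitled to its arm, but the platform cannot tell which, and it cannot serve all three. In rounds with a near-tie, their algorithm therefore settles for a fraction $1/\lfloor\log_2N+2\rfloor$ of the share. This fraction comes from Lin et al. (2025), who proved that its order is optimal for arbitrary utility tables with ties.

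That fraction makes no use of the linear structure, and it tends to zero in large markets. It leaves open how much an adversary who controls only the contexts can really destroy. Such an adversary can make any given player indifferent, but it has just $d$ numbers per arm with which to do so. We show that this count determines exactly what can be guaranteed.

Consider a platform with $10^4$ workers, on which each job has 100 openings and is described by three features. The existing guarantee, applied to the individual openings, is $1/15$ of each worker's share. Ours is $100/103$. If a job can take three additional workers, every worker receives its full share, up to sublinear regret.

### 1.1 Main Contributions

**A Gap That the Adversary Cannot Close.** We replace the minimum preference gap by the *crowd gap* of order $b$. It is small only if some $s$ arms can make $bs$ players nearly indifferent at once. For almost every preference profile, the crowd gap of order $d$ is positive uniformly over all contexts (Theorem 3.1).

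**An Algorithm That Leaves Ties Unresolved.** Our algorithm runs deferred acceptance only as far as the data justify, and then overbooks each arm by at most $d$ players. Every player obtains the fraction $\min\{1,(c+r)/(c+d)\}$ of its share. The regret is $\tilde O(d\sqrt{NT})$ plus an instance-dependent $O(\log^2T)$ term (Theorem 3.2). With $d$ spare seats, the cumulative instability satisfies the same bound.

**The Exact Threshold.** For any larger fraction, there is a market in which every algorithm has linear regret for almost every positive preference profile, even with strict preferences (Theorem 3.3). Our upper bound assumes generic preferences, together with either separated contexts or a warm start. If either hypothesis is dropped, the $\log N$ loss returns already for $d=2$ (Proposition 3.5). Theorem 4.1 extends the threshold to nonlinear utilities, the direction left open by Lin et al. (2026).

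### 1.2 Related Work

**Bandit Learning in Matching Markets.** Player-optimal regret bounds deteriorate as the preference gap closes, both in static markets (Liu et al., 2020; Kong and Li, 2023, 2024) and in contextual ones (Li et al., 2022; Parikh et al., 2024). Ties have been handled by changing the objective to instability (Jagadeesan et al., 2023), to the player-pessimal matching (Kong et al., 2025), or to a logarithmic fraction of the optimal share (Lin et al., 2025). The closest work is Lin et al. (2026), whose model we use. For adversarial contexts, they obtain the logarithmic fraction with regret $\tilde O(T^{2/3})$ and give no lower bound.

We borrow two ingredients from this area. Our pruning step is the deletion rule of Kong and Li (2024), rerun in each round. Their undecided players explore until they decide, whereas ours may never decide. Our hard market generalizes the doubling construction of Lin et al. (2025); a similar construction appears for house allocation in Asinowski et al. (2016).

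**Genericity and Near-Feasibility.** Small capacity changes restore stability in markets with couples (Nguyen and Vohra, 2018) or ties (Ranjan et al., 2024). Hsu et al. (2016) show that generic valuations limit over-demand at minimal Walrasian prices to one unit per good, and they ration the excess by lottery. This is the nearest precedent for our approach. In their setting the whole valuation table is generic. In ours, an adversary shapes the table after seeing the preference vectors, and can create ties in every round. The parameter count behind Theorem 3.1 is familiar from parallel drawings of graphs (Whiteley, 1996), and the covering argument is in the style of Sauer et al. (1991).

## 2 Problem Formulation

There are $N$ players, $K\ge2$ arms and $T\ge2$ rounds. Arm $j$ has an integer capacity $c_j\ge1$, with $\sum_jc_j\ge N$, and we write $c=\min_jc_j$. The platform has $r\ge0$ *spare seats* per arm. Its matching $\mu_t$ may assign up to $c_j+r$ players to arm $j$ and may leave players unmatched. The market of Lin et al. (2026) has $c_j=1$ and $r=0$.

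### 2.1 Preference Structure

Each arm has a known strict ranking of the players. Player $i$ has an unknown vector $\theta_i\in\mathbb R^d$, where $d\ge2$, and $\theta=(\theta_i)_{i\in[N]}$ is the *profile*. "Almost every" refers to Lebesgue measure.

In round $t$, an adversary who knows $\theta$ and all earlier rounds reveals contexts $X(t)=(x_j(t))_{j\in[K]}$. Utilities are $U_{ij}(t)=\theta_i^\top x_j(t)$. A matched player receives a reward $y_i(t)$ equal to its utility plus noise. An unmatched player has utility and reward zero. We omit $t$ when it is clear.

**Assumption 1.** We have $\|\theta_i\|\le1$ and $\|x_j(t)\|\le1$, and the contexts within a round are pairwise distinct. Identical openings are represented by capacities.

**Assumption 2.** Given the past, the current contexts and the current matching, each noise variable is centered and 1-subgaussian.

**Assumption 3.** Utilities are nonnegative.

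Assumption 3, also made by Lin et al. (2025), gives meaning to a fraction of a share. Our bounds against the full share do not use it.

The platform knows a guess $\theta^0$ and a radius $B\in(0,1]$ with $\max_i\|\theta_i-\theta_i^0\|\le B$. The choice $\theta^0=0$, $B=1$ expresses no prior knowledge. We call $X$ *$\rho$-separated* if $\|x_j-x_k\|\ge\rho$ for all $j\ne k$. Separation concerns only the observable features, and it allows exact ties.

### 2.2 Matching and Stability

The benchmark always uses the original capacities.

**Definition 1 ($\varepsilon$-Stability).** Let $\mu:[N]\to[K]$ assign at most $c_j$ players to each arm $j$. A pair $(i,j)$ is *$\varepsilon$-blocking* if $U_{ij}>U_{i,\mu(i)}+\varepsilon$ and fewer than $c_j$ of the players assigned to $j$ are ranked above $i$ by $j$. The matching is *$\varepsilon$-stable* if no such pair exists, and *stable* if this holds for $\varepsilon=0$.

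Let $U_i^\varepsilon(t)$ be the largest utility of player $i$ in an $\varepsilon$-stable matching of round $t$. The *optimal stable share* is $U_i^*(t)=U_i^0(t)$. Under strict preferences, it is the player's utility in the player-optimal stable matching.

The *instability* $\mathrm{Inst}(t)$ is the largest gain $(U_{ij}-U_{i,\mu_t(i)})^+$ over pairs in which $j$ holds fewer than $c_j$ players or holds a player that it ranks below $i$. It is zero if there is no such pair.

### 2.3 Regret Definition

For $\alpha\in(0,1]$, let
$$Reg_i^\alpha(T)=\mathbb E\sum_{t=1}^T\big[\alpha U_i^*(t)-y_i(t)\big].$$
At $\alpha=1$ this is the player-optimal stable regret.

Our upper bound also covers the more demanding regret of Lin et al. (2026). Put $\delta_{\min}(t)=\min_{i,\,j\ne k}|U_{ij}(t)-U_{ik}(t)|$. For $0\le\varepsilon<\Delta\le\infty$, let
$$Reg_i^{\alpha,\varepsilon,\Delta}(T)=\mathbb E\sum_{t=1}^T\Big[U_i^*(t)\mathbf 1\{\delta_{\min}(t)>\Delta\}+\alpha U_i^\varepsilon(t)\mathbf 1\{\delta_{\min}(t)\le\Delta\}-y_i(t)\Big].$$
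Then $Reg_i^\alpha=Reg_i^{\alpha,0,\infty}$.

## 3 Contextual Matching Markets with Generic Preferences

An adversary can always force $\delta_{\min}=0$. We therefore measure how many players it can make indifferent with a given number of arms. For $S\subseteq[K]$ with $|S|\ge2$, let
$$\delta_i(S,X)=\min_{j\ne k\in S}\frac{|\theta_i^\top(x_j-x_k)|}{\|x_j-x_k\|}.$$

**Definition 2 (Crowd Gap).** For an integer $b\ge1$,
$$\kappa_b(\theta)=\inf_X\ \min_{|S|\ge2,\ |I|\ge b|S|}\ \max_{i\in I}\ \delta_i(S,X).$$
Here $X$ ranges over all tuples of distinct contexts, $S\subseteq[K]$ and $I\subseteq[N]$. If no pair $(S,I)$ qualifies, we set $\kappa_b(\theta)=1$.

The crowd gap depends neither on the horizon nor on the contexts that occur. It is 1-Lipschitz in $\theta$ for the norm $\max_i\|\theta_i\|$.

**Theorem 3.1 (Positivity of the Crowd Gap).** *For almost every profile, $\kappa_d(\theta)>0$.*

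*More precisely, let the $\theta_i$ be independent vectors in the unit ball such that $\mathbb P(|\theta_i^\top g|\le z\|g\|)\le Lz$ for all $g\ne0$ and $z>0$. Then for $b\ge d$ and $\kappa\in(0,1/2]$,*
$$\mathbb P(\kappa_b(\theta)<\kappa)\le\kappa^d\sum_{s=2}^Kq^s,\qquad q=\Big(\frac{6K^3}{\kappa}\Big)^d\Big(\frac{6LNK\kappa}{b}\Big)^b.\tag{1}$$
*In particular, for $\beta\in(0,1)$, we have $\kappa_{2d}(\theta)\ge\beta/(28L^2N^2K^5)$ with probability at least $1-\beta$.*

*Proof Sketch.* Up to translation and scaling, $s$ contexts have fewer than $d(s-1)$ degrees of freedom, and each indifferent player uses one. The difficulty is that the contexts may cluster at many different scales. We describe them by the edge directions and successive length ratios of a minimum spanning tree. In these coordinates, $O(\kappa^{-d(s-1)})$ descriptions approximate all pairwise directions at once. Each description makes $ds$ players nearly indifferent with probability $O(\kappa^{ds})$. The full proof is in Appendix A. ∎

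### 3.1 Prune-and-Overbook Algorithm

Set $\ell=\log(NT(1+T))$, $\lambda=d\ell/B^2$ and $\eta=2\sqrt{d\ell}$. With sums over the earlier matches $(x,y)$ of player $i$, define
$$V_i=\lambda I+\sum xx^\top,\qquad\hat\theta_i=\theta_i^0+V_i^{-1}\sum x\,(y-x^\top\theta_i^0),\qquad w_i(j,k)=\eta\|x_j-x_k\|_{V_i^{-1}}.$$
Write $j\rhd_ik$ if $\hat\theta_i^\top(x_j-x_k)>w_i(j,k)+\varepsilon$. Given a list $A_i\subseteq[K]$, player $i$ is *decided on* $j\in A_i$ if $j\rhd_ik$ for every other $k\in A_i$. A player is decided on at most one arm, and is *undecided* if there is none.

---

**Algorithm 1: Prune-and-Overbook (PaO)**

**Input:** horizon $T$, overbooking level $b$, tolerance $\varepsilon\ge0$, guess $(\theta^0,B)$.

In each round, observe the contexts and do the following.

1. **Prune.** Set $A_i=[K]$ for all $i$. While there are $i$ and $j\in A_i$ such that $c_j$ players decided on $j$ are ranked above $i$ by $j$, remove $j$ from $A_i$.
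2. **Select two candidates.** For each undecided $i$, let $u_i$ maximize $\hat\theta_i^\top x_j$ over $j\in A_i$. Let $v_i$ maximize $w_i(u_i,k)$ over those $k\in A_i\setminus\{u_i\}$ for which $u_i\rhd_ik$ fails.
3. **Select a probe.** Let $(i^\circ,j^\circ)$ maximize $\eta\|x_j\|_{V_i^{-1}}$ over undecided $i$ and $j\in\{u_i,v_i\}$. Call the maximum $W_t$. If everyone is decided, there is no probe and $W_t=0$.
4. **Book.** Book each decided player at its arm. Book each undecided player at one of its candidates, so that $i^\circ$ is booked at $j^\circ$ and no arm gets more than $b$ undecided players. If this is impossible, the round is *jammed*: match only the probe pair and go to Step 6.
5. **Admit.** If arm $j$ has more than $c_j+r$ bookings, admit a uniformly random subset of that size. Otherwise admit them all.
6. **Update** the estimates of all matched players.

---

Step 1 makes at most $NK$ removals, and Step 4 is a bipartite matching problem. Each round therefore takes polynomial time.

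### 3.2 Theoretical Analysis

**Theorem 3.2 (Upper Bound).** *Let $\kappa=\kappa_b(\theta)>0$, and put*
$$\alpha=\min\Big\{1,\frac{c+r}{c+b}\Big\},\qquad Q=\frac{8Nd^2\ell^2}{\alpha}.$$
*Assume one of the following.*

- **(S)** *Every $X(t)$ is $\rho$-separated, and $\varepsilon\le\kappa\rho/2$.*
- **(W)** *The guess satisfies $B<\kappa/4$, and $\varepsilon=0$.*

*Then for every player $i$ and every $\Delta\in(\varepsilon,\infty]$, PaO satisfies*
$$Reg_i^{\alpha,\varepsilon,\Delta}(T)\le17d\ell\sqrt{\alpha NT}+\varepsilon T+\frac{32Q}{(\Delta-\varepsilon)^2}+\frac{128Q}{\kappa^2\rho^2}+2.\tag{2}$$
*Under (W), the term containing $\rho$ is absent. If $r\ge b$, the bound with $\Delta=\infty$ also holds for $\mathbb E\sum_t\mathrm{Inst}(t)$.*

Take $b=d$, $\varepsilon=0$ and $\Delta=\infty$. By Theorem 3.1, the bound then applies to almost every profile, and the algorithm needs neither $\kappa$ nor $\rho$.

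*Proof Sketch.* Pruning never removes a pair that occurs in a stable matching, so the best arm in $A_i$ is worth at least $U_i^*$. The decided players fit within the original capacities. View each undecided player as an edge between its two candidates, both of which are nearly best in $A_i$. Once the estimates resolve the crowd gap, any $s$ arms span fewer than $bs$ edges. Hall's theorem then gives a booking, with one unit of slack that lets us place the probe. Thus we sample the most uncertain candidate while still serving everyone, and the widths $W_t$ sum to $\tilde O(\sqrt T)$. The full proof is in Appendix B. ∎

**Remark 3.1 (Stochastic contexts).** With $\varepsilon=0$, the same proof gives
$$Reg_i^1(T)\le2\sum_t\mathbb P(\delta_{\min}(t)<\Delta)+32Q/\Delta^2+2$$
for every profile and every $\Delta>0$, without (S), (W) or spare seats. Hence PaO also recovers the $O(\log^2T/\Delta_{\min}^2)$ bound of Lin et al. (2026, Theorem 3.1), with an additional factor $1/\alpha$.

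### 3.3 Matching Lower Bounds

Let $\Theta_+$ be the set of profiles with positive entries and $\|\theta_i\|<1$ for all $i$. In this subsection the noise is independent standard Gaussian. An algorithm is any measurable randomized policy, and it may depend on $T$.

**Theorem 3.3 (Lower Bound).** *Let $1\le m\le d$ and $M\ge2$ be integers, and suppose that*
$$N\ge N_0:=M^m\big(c+m(1-1/M)\big),\qquad K\ge N/c,\qquad\alpha_0:=\frac{c+r}{c+m(1-1/M)}<\alpha\le1.$$
*There are rankings for $K$ arms of capacity $c$ with the following property. For every algorithm and almost every $\theta\in\Theta_+$, there are $\rho,\gamma>0$ such that, for every $T$, repeating some $\rho$-separated $X$ in all rounds gives*
$$\max_iReg_i^\alpha(T)\ge\gamma T.$$
*Under this $X$, all utilities are positive and all preferences are strict.*

Because preferences are strict, a platform that knew $\theta$ could give everyone its full share. Because the conclusion holds almost everywhere, it also holds almost everywhere in $\Theta_+$ near any fixed guess, so a warm start does not help.

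*Proof Sketch.* The valuable arms are the vertices of an $m$-dimensional grid of side $M$. Each vertex has $c$ players of its own, and each edge has one player. We place the contexts one at a time. Each has at most $d$ earlier neighbors, so every edge player can be made indifferent between its endpoints. We choose the rankings so that each of the $N_0$ players is entitled to a valuable arm under some resolution of these ties. There are only $\alpha_0N_0$ valuable seats, so the algorithm underserves someone. A density argument then resolves the ties undetectably in that player's favor. The full proof is in Appendix C. ∎

Call $\alpha$ *attainable* in a market if some algorithm has $\max_iReg_i^\alpha(T)=o(T)$ for almost every profile and every $\rho>0$, uniformly over $\rho$-separated context sequences.

**Corollary 3.4 (The Exact Threshold).** *A fraction $\alpha\in(0,1]$ is attainable in every market with minimum capacity $c$ and $r$ spare seats if and only if*
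$$\alpha\le\frac{c+r}{c+d}.$$
*In one-to-one markets with $N\ge4$ players and no spare seats, the best fraction attainable for all rankings is $\Theta(1/\min\{d,\log N\})$.*

*Proof.* For the first claim, combine Theorems 3.1 and 3.2 at $b=d$ with Theorem 3.3 at $m=d$ and $M\to\infty$. For the second, use the better of PaO and the algorithm of Lin et al. (2026, Theorem 4.1), which attains $1/\lfloor\log_2N+2\rfloor$. Conversely, apply Theorem 3.3 with $M=2$ and $m=\min\{d,\lfloor\frac12\log_2N\rfloor\}$. Then $N_0\le4^m\le N$ and $\alpha_0=1/(1+m/2)$. ∎

The next result, proved in Appendix D, shows that Theorem 3.2 needs both of its hypotheses.

**Proposition 3.5.** *Let $d=2$, $c_j=1$, $r=0$ and $N=K\ge4$. Put $m=\lfloor\frac12\log_2N\rfloor$ and let $1/(1+m/2)<\alpha\le1$. There are rankings and $\gamma>0$ such that the following hold for every algorithm.*

1. *(Without genericity.) There are a fixed separated $X$ and a fixed $\theta^0$ such that, for every $T$, some profiles arbitrarily close to $\theta^0$ give $\max_iReg_i^\alpha(T)\ge\gamma T$.*
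2. *(Without separation or a warm start.) For each $\theta$ in a set of positive measure, and for infinitely many $T$, some tuple of distinct contexts gives $\max_iReg_i^\alpha(T)\ge\gamma T$.*

## 4 Extension to Nonlinear Utilities

The dimension that matters is the one the adversary controls. Suppose that it chooses attributes $z_j(t)\in[0,1]^{d_0}$, and that $x_j(t)=\phi_j(z_j(t))$ for fixed Lipschitz maps $\phi_j$ into the unit ball of $\mathbb R^d$. Utilities may then be nonlinear in the attributes, and $d$ may be far larger than $d_0$.

**Theorem 4.1.** *Suppose that every $X(t)$ has this form and is $\rho$-separated. Let $\alpha=\min\{1,(c+r)/(c+d_0)\}$ and $Q_1=8Nd^2\ell^2$. A variant of PaO has the following guarantee. For almost every profile there is $\kappa>0$, independent of $T$, such that every player has*
$$Reg_i^\alpha(T)\le8Q_1^{1/3}T^{2/3}+\frac{32Q_1}{\kappa^2\rho^2}+2.$$
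*For $d_0\ge2$, no larger fraction is attainable for all markets and feature maps.*

For example, if clients can vary only the pay of a job, one spare seat per job secures every worker's full share, however rich the feature map. The proof is in Appendix E.

## 5 Conclusions and Discussions

For generic preferences, adversarial contexts cost a matching market exactly $d$ seats per arm. The platform can supply these seats and deliver every player's full optimal stable share, or it can ration them and deliver a fraction $c/(c+d)$.

Three questions remain. First, at $b=d$ the estimate (1) guarantees only a crowd gap that is exponentially small in $K$. It is inverse polynomial at $b=2d$, and we do not know the best trade-off. Second, we have not shown that the factor $\sqrt N$ in (2) is necessary. Third, our lower bound gives different rankings to different arms, so markets with a common ranking may have a better threshold.

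## A Proof of Theorem 3.1

If $\kappa_b(\theta)<\kappa$, then for some $s\in\{2,\dots,K\}$ there are distinct points $x_1,\dots,x_s$ and $bs$ players, each of which has a pair $j\ne k$ with
$$|\theta_i^\top(x_j-x_k)|\le\kappa\|x_j-x_k\|.\tag{3}$$
Fix $s$, and take the finite family of *sketches* given by Lemma A.1 below. Let $(z_{jk})$ and $(\tilde z_{jk})$ be the vectors that the lemma associates with these points. Since $\|z_{jk}\|\ge1$ and $\kappa\le1/2$, we have $\|\tilde z_{jk}\|\ge\|z_{jk}\|/2>0$. Hence (3) implies
$$|\theta_i^\top\tilde z_{jk}|\le\kappa\|z_{jk}\|+\kappa\le4\kappa\|\tilde z_{jk}\|.$$

For a fixed sketch, a given player satisfies $|\theta_i^\top\tilde z_{jk}|\le4\kappa\|\tilde z_{jk}\|$ for some nonzero $\tilde z_{jk}$ with probability at most $2Ls^2\kappa$. By independence, at least $bs$ players do so with probability at most
$$\binom N{bs}(2Ls^2\kappa)^{bs}\le\Big(\frac{2eLNs\kappa}b\Big)^{bs}\le\Big(\frac{6LNK\kappa}b\Big)^{bs}.$$
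There are at most $(6s^3/\kappa)^{d(s-1)}\le\kappa^d(6K^3/\kappa)^{ds}$ sketches. A union bound over the sketches and over $s$ proves (1).

For $b=d$, the number $q$ does not depend on $\kappa$. Letting $\kappa\to0$ gives $\mathbb P(\kappa_d(\theta)=0)=0$. The uniform distribution on the ball satisfies the hypothesis with a finite $L$, which proves the claim for almost every profile.

For $b=2d$, we have $q=(54L^2N^2K^5\kappa/d^2)^d$. Also $L\ge1$, as the choice $z=1$ shows. With $\kappa=\beta/(28L^2N^2K^5)$ and $d\ge2$, we get $q\le1/4$, so (1) is at most $\kappa^d\le\beta$. ∎

**Lemma A.1.** *Let $s\ge2$ and $\kappa\in(0,1/2]$. There is a family of at most $(6s^3/\kappa)^{d(s-1)}$ arrays $(\tilde z_{jk})_{j<k}$ of vectors, called sketches, with the following property. For any distinct $x_1,\dots,x_s\in\mathbb R^d$, there are positive multiples $z_{jk}$ of $x_j-x_k$ and a sketch such that $\|z_{jk}\|\ge1$ and $\|z_{jk}-\tilde z_{jk}\|\le\kappa$ for all $j<k$.*

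*Proof.* Take a Euclidean minimum spanning tree of the points. Orient its edges, and number them so that their lengths satisfy $l_1\ge\dots\ge l_{s-1}>0$. Let $g_e$ be the unit direction of edge $e$, and let $\tau_e=l_e/l_{e-1}\in(0,1]$ for $e\ge2$.

For $j<k$, let $P$ be the set of edges on the tree path from $k$ to $j$, and let $f=\min P$. Define
$$z_{jk}=\frac{x_j-x_k}{l_f}=\sum_{e\in P}\pm\Big(\prod_{f<e'\le e}\tau_{e'}\Big)g_e,\tag{4}$$
where the oriented tree determines the signs. We have $\|z_{jk}\|\ge1$, since otherwise replacing edge $f$ by $jk$ would shorten the tree.

Put $h=\kappa/s^2$. Round each $\tau_e$ down to a multiple of $h$, and round each $g_e$ to the nearest point of a fixed maximal $h$-separated subset of the unit sphere. Define $\tilde z_{jk}$ by using the rounded values in (4). All factors have absolute value or norm at most one. So each of the fewer than $s$ terms changes by at most $sh$, and $\|z_{jk}-\tilde z_{jk}\|\le\kappa$.

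It remains to count the sketches. The open balls of radius $h/2$ around the points of the separated set are disjoint and lie in the shell with radii $1\pm h/2$. That set therefore has at most
$$\frac{(1+h/2)^d-(1-h/2)^d}{(h/2)^d}\le2d(3/h)^{d-1}$$
points. A sketch is determined by the ordered endpoints, the rounded ratio and the rounded direction of each edge. Since $d\ge2$, the number of choices per edge is at most
$$s^2\cdot\frac2h\cdot2d\Big(\frac3h\Big)^{d-1}\le s^2\Big(\frac6h\Big)^d\le\Big(\frac{6s^3}\kappa\Big)^d.\qquad∎$$

## B Proof of Theorem 3.2

Let $\mathcal E_t$ be the event that $\|\hat\theta_i-\theta_i\|_{V_i}\le\eta$ for all $i$ at the start of round $t$. Apply Lemma F.1 to each $\theta_i-\theta_i^0$ with failure probability $1/(NT)$, treating unmatched rounds as zero contexts. Since $\lambda\ge1$ and $\sqrt\lambda B=\sqrt{d\ell}$, we get $\mathbb P(\mathcal E_t^c)\le1/T$. On $\mathcal E_t$, the Cauchy–Schwarz inequality gives
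$$|(\hat\theta_i-\theta_i)^\top(x_j-x_k)|\le w_i(j,k),\quad\text{and so}\quad j\rhd_ik\ \Rightarrow\ U_{ij}>U_{ik}+\varepsilon.\tag{5}$$

In an unjammed round, let $\nu(i)$ be the arm at which $i$ is booked. By Lemma B.1, arm $j$ has at most $c_j+b$ bookings. Each player is therefore admitted with probability at least $\min\{1,(c_j+r)/(c_j+b)\}\ge\alpha$.

We bound the regret of player $i$ in round $t$, conditionally on the past and on $X(t)$. It never exceeds 2. Assign each round to the first of the following cases that applies.

1. *The event $\mathcal E_t$ fails.* These rounds contribute at most 2 in expectation.

2. *The round is jammed.* By Lemma B.3, this is impossible under (W), and under (S) it implies $W_t\ge\kappa\rho/8$. By Lemma B.4, these rounds contribute at most $128Q/(\kappa\rho)^2$.

3. *Every player is decided.* By Lemma B.1, everyone is admitted. By (5) and Lemma B.1, player $i$ gets $\max_{j\in A_i}U_{ij}\ge U_i^\varepsilon\ge U_i^*$. The regret is nonpositive.

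4. *Some player is undecided and $\delta_{\min}(t)>\Delta$.* Lemma B.2 gives $\delta_{\min}(t)\le4W_t+\varepsilon$, so $W_t\ge(\Delta-\varepsilon)/4$. By Lemma B.4, these rounds contribute at most $32Q/(\Delta-\varepsilon)^2$.

5. *All other rounds.* The benchmark is $\alpha U_i^\varepsilon$. By Assumption 3 and Lemmas B.1 and B.2, the expected reward is at least $\alpha U_{i,\nu(i)}\ge\alpha(U_i^\varepsilon-6W_t-\varepsilon)$. By Cauchy–Schwarz and Lemma B.4, these rounds contribute at most
$$6\alpha\sqrt{TQ}+\varepsilon T\le17d\ell\sqrt{\alpha NT}+\varepsilon T.$$

Summing proves (2).

For Remark 3.1, charge 2 to each round with $\delta_{\min}(t)<\Delta$. In any other round, either Case 1 or Case 3 applies, or $W_t\ge\Delta/4$ as in Case 4.

Finally, let $r\ge b$ and consider an unjammed round on $\mathcal E_t$, so that $\mu_t=\nu$. If $j\notin A_i$, Lemma B.1 shows that $j$ holds at least $c_j$ players and ranks all its players above $i$. Only pairs with $j\in A_i$ therefore enter $\mathrm{Inst}(t)$, and Lemma B.2 gives $\mathrm{Inst}(t)\le6W_t+\varepsilon$. The other rounds have $\mathrm{Inst}(t)\le2$ and are counted as in Cases 1 and 2. ∎

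**Lemma B.1 (Pruning).** *At the end of Step 1, the following hold.*

1. *At most $c_j$ players are decided on $j$.*
2. *If $j\notin A_i$, then $c_j$ players are decided on $j$, and $j$ ranks every player $i'$ with $j\in A_{i'}$ above $i$. No list is empty.*
3. *On $\mathcal E_t$, every $\varepsilon$-stable matching $\mu$ has $\mu(i)\in A_i$ for all $i$. Hence $\max_{j\in A_i}U_{ij}\ge U_i^\varepsilon$.*

*Proof.* Let $D_j$ be the current set of players decided on $j$. If $|D_j|>c_j$, the lowest-ranked member triggers a removal. This proves the first claim.

A player leaves $D_j$ only when $j$ is removed from its list, and at that moment $c_j$ members of $D_j$ are ranked above it. So once $D_j$ contains $c_j$ players above $i$, it always does. This is the case whenever $j\notin A_i$. At termination, every player below $i$ must then have lost $j$ as well. If $A_i$ were empty, the disjoint sets $D_j$ would contain $\sum_jc_j\ge N$ players other than $i$, which is impossible.

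For the third claim, consider the first removal of a pair $(i,j)$ with $\mu(i)=j$. At that moment, $c_j$ members of $D_j$ are ranked above $i$. Since $i$ occupies a seat of $j$ in $\mu$, one of these members, $i'$, has $\mu(i')\ne j$. No pair of $\mu$ was removed earlier, so $\mu(i')\in A_{i'}$ and $j\rhd_{i'}\mu(i')$. By (5), the pair $(i',j)$ is $\varepsilon$-blocking, a contradiction. ∎

**Lemma B.2 (Candidates).** *On $\mathcal E_t$, every undecided player satisfies*
$$|U_{i,u_i}-U_{i,v_i}|\le2w_i(u_i,v_i)+\varepsilon\le4W_t+\varepsilon.$$
*If the round is also unjammed, every player satisfies $U_{i,\nu(i)}\ge\max_{j\in A_i}U_{ij}-6W_t-\varepsilon$.*

*Proof.* A decided player is booked at its best arm in $A_i$, by (5). Let $i$ be undecided, so that $v_i$ exists, and put $w=w_i(u_i,v_i)$. The triangle inequality gives $w\le2W_t$. By the choice of candidates, $0\le\hat\theta_i^\top(x_{u_i}-x_{v_i})\le w+\varepsilon$. Together with (5), this proves the first claim.

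Let $k$ maximize $U_{ik}$ over $A_i$. If $k\ne u_i$, then $u_i\rhd_ik$ fails by (5), so $w_i(u_i,k)\le w$. In either case,
$$U_{ik}-U_{i,u_i}\le\hat\theta_i^\top(x_k-x_{u_i})+w\le w.$$
Both candidates are therefore within $3w+\varepsilon\le6W_t+\varepsilon$ of $U_{ik}$. ∎

**Lemma B.3 (Jams).** *On $\mathcal E_t$, the round is not jammed under (W). Under (S), a jam implies $W_t\ge\kappa\rho/8$.*

*Proof.* Give $b-1$ slots to $j^\circ$ and $b$ slots to every other arm. In a jammed round, the undecided players other than $i^\circ$ cannot all be matched to slots of their candidates. By Hall's theorem, some nonempty set $I$ of them outnumbers the slots of $S=\bigcup_{i\in I}\{u_i,v_i\}$. Hence $|S|\ge2$ and $|I|\ge b|S|$. By Definition 2 and Lemma B.2, some $i\in I$ satisfies
$$\kappa\|x_{u_i}-x_{v_i}\|\le|U_{i,u_i}-U_{i,v_i}|\le2w_i(u_i,v_i)+\varepsilon.$$
Under (S), this gives $\kappa\rho\le4W_t+\kappa\rho/2$, as claimed. Under (W), we have $\varepsilon=0$ and
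$$w_i(u_i,v_i)\le\frac\eta{\sqrt\lambda}\|x_{u_i}-x_{v_i}\|=2B\|x_{u_i}-x_{v_i}\|.$$
Thus $\kappa\le4B$, a contradiction. ∎

**Lemma B.4 (Widths).** *We have $\mathbb E\sum_tW_t^2\le Q$.*

*Proof.* Whether or not the round is jammed, the probe pair is matched with conditional probability at least $\alpha$. Applying Lemma F.2 to each player gives
$$\alpha\,\mathbb E\sum_tW_t^2\le\eta^2\,\mathbb E\sum_i\ \sum_{t:\ i\text{ matched}}\|x_{\mu_t(i)}(t)\|^2_{V_i^{-1}}\le4d\ell\cdot2Nd\ell.\qquad∎$$

## C Proof of Theorem 3.3

**The market.** Consider the grid graph on $\{0,\dots,M-1\}^m$. It has $n=M^m$ vertices and $mn(1-1/M)$ edges. An edge along which coordinate $k$ changes between $p$ and $p+1$ has *color* $2k-1$ if $p$ is even, and $2k$ if $p$ is odd. Edges of the same color share no endpoint.

Each vertex is a *good* arm, and the other $K-n$ arms are *poor*. Each vertex has $c-1$ *residents* and one *guard*, and each edge has one *edge player*. These are the $N_0$ *core* players. A core player is *attached* to a vertex if it is a resident, the guard or an incident edge player of that vertex. Any further players have no special role.

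A good arm ranks its residents first, then its incident edge players in increasing order of color, then its guard, and then everyone else. Poor arms rank the players by index.

Given a vertex $a$, the *far* endpoint of an edge is the one at greater graph distance from $a$. The other endpoint is *near*.

**The contexts.** Put $\zeta=(\alpha-\alpha_0)/5$, and take $\Omega$ and $(z_v)$ from Lemma C.3. For $\bar\theta\in\Omega$, define $X(\bar\theta)$ by
$$x_v=\frac1{\sqrt d}\Big[\Big(1-\frac\zeta2\Big)\mathbf 1+\frac\zeta2\cdot\frac{z_v(\bar\theta)}{\max_u\|z_u(\bar\theta)\|_\infty}\Big]\ \text{ for good }v,\qquad x_j=\frac{\zeta j}{K\sqrt d}\mathbf 1\ \text{ for poor }j.$$
These contexts are distinct, lie in the unit ball and are continuous in $\bar\theta$. Under $\bar\theta$, each edge player is indifferent between its endpoints. Under any $\theta\in\Theta_+$, put $H_i=\|\theta_i\|_1/\sqrt d$. Player $i$ then values good arms in $[(1-\zeta)H_i,H_i]$ and poor arms in $(0,\zeta H_i]$.

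**An underserved player.** Fix the algorithm and $T$. Let $f_i(\theta,X)$ be the expected fraction of rounds in which $i$ receives a good arm, when the profile is $\theta$ and $X$ is repeated. Let $\|\cdot\|_F$ be the Euclidean norm on profiles. The KL divergence between the histories under $\theta$ and $\theta'$ is at most $T\|\theta-\theta'\|_F^2/2$. By Pinsker's inequality,
$$|f_i(\theta,X)-f_i(\theta',X)|\le\tfrac12\sqrt T\,\|\theta-\theta'\|_F.\tag{6}$$
There are $(c+r)n=\alpha_0N_0$ good seats, so some core player has $f_i\le\alpha_0$. The measurable sets
$$\Omega_i=\{\bar\theta\in\Omega:f_i(\bar\theta,X(\bar\theta))\le\alpha_0\},\qquad i\text{ a core player},$$
therefore cover $\Omega$.

**Resolving the ties.** Almost every $\theta\in\Omega$ has the following two properties.

- It is a density point of some $\Omega_i$, by the Lebesgue density theorem.
- For almost every $\bar\theta\in\Omega$, it induces strict preferences on $X(\bar\theta)$. This follows from Fubini's theorem, because for fixed $\bar\theta$ the profiles with a tie lie in finitely many hyperplanes.

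Fix such a $\theta$ and $i$, and let $a$ be a vertex to which $i$ is attached. For each edge $e$, let $g_e(\bar\theta)$ be the unit vector from the context of its near endpoint to that of its far endpoint in $X(\bar\theta)$. This vector is continuous in $\bar\theta$, and $\bar\theta_e^\top g_e(\bar\theta)=0$. Consider the open cone
$$C=\Big\{h\in(\mathbb R^d)^N:\ h_e^\top g_e(\theta)>\frac{\|h\|_F}{2\sqrt N}\text{ for every edge }e\Big\}.$$
It is nonempty: take $h_e=g_e(\theta)$ for edge players and zero for all others. Hence it occupies a fixed positive fraction of every ball around the origin. By the two properties above, there are arbitrarily small $h\in C$ such that $\bar\theta=\theta-h$ lies in $\Omega_i$ and $\theta$ induces strict preferences on $X=X(\bar\theta)$.

Choose such an $h$ small enough that the following hold.

- We have $\|g_e(\bar\theta)-g_e(\theta)\|\le1/(2\sqrt N)$ for every edge. Then $\theta_e^\top g_e(\bar\theta)=h_e^\top g_e(\bar\theta)>0$, so under $\theta$ every edge player prefers its far endpoint.
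- We have $\sqrt T\|h\|_F\le2\zeta$. Then $f_i(\theta,X)\le\alpha_0+\zeta$, by (6).
- The tuple $X$ is $\rho$-separated, where $\rho$ is half the smallest distance between contexts of $X(\theta)$.

Lemma C.2 now gives $Reg_i^\alpha(T)\ge\gamma T$ with $\gamma=\zeta\min_{i'}H_{i'}$. Neither $\rho$ nor $\gamma$ depends on $T$. The union over $T$ of the exceptional null sets is null, which completes the proof. ∎

Lemmas C.1 and C.2 do not use the condition $m\le d$.

**Lemma C.1 (Entitlements).** *Fix a vertex $a$. Suppose that every player prefers every good arm to every poor arm, and that every edge player prefers its far endpoint to its near one. Then some stable matching gives good arms to all players attached to $a$.*

*Proof.* Assign the residents to their own arms, which leaves one seat at each good arm. Process the edge players in increasing order of color. Each takes its far endpoint if that is free, otherwise its near endpoint if that is free, and otherwise waits. Each guard then takes its own arm if it is still free. All good arms are now full. The remaining players choose their favorite available poor seats in order of index. There are enough seats because $Kc\ge N$.

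We check stability. If a player prefers a poor arm to its own match, that arm was filled by players of smaller index, so the pair does not block. A good arm $v$ holds its residents and one further player attached to it. A player who blocks with $v$ must rank above that further player. It is thus an incident edge player who passed over $v$ while $v$ was free. Such a player holds its far endpoint, which it prefers to $v$. So the matching is stable.

Call a walk from $a$ *descending* if its colors strictly decrease. Every step of such a walk moves away from $a$. Indeed, the walk changes each coordinate at most twice, and undoing the first change would repeat its color. The walk therefore ends at the far endpoint of its last edge.

We claim that the last edge $e$ of any descending walk obtains the walk's final vertex $v$. We use induction on the color of $e$. Any edge at $v$ that is processed before $e$ has a smaller color, so it extends the walk to another descending walk. By induction, it obtains the final vertex of that longer walk, which is not $v$. Hence $v$ is free when $e$ is processed, and $e$ takes it.

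By the claim for walks of length one, every edge player at $a$ obtains its other endpoint. The last seat of $a$ then goes to its guard. ∎

**Lemma C.2 (Regret).** *Let $\zeta=(\alpha-\alpha_0)/5$, and let $X$ be repeated in all rounds. Suppose that each player $i'$ values good arms in $[(1-\zeta)H_{i'},(1+\zeta)H_{i'}]$ and poor arms in $[0,2\zeta H_{i'}]$, for some $H_{i'}>0$. Suppose also that every edge player prefers its endpoint far from $a$. If $i$ is attached to $a$ and $f_i(\theta,X)\le\alpha_0+\zeta$, then $Reg_i^\alpha(T)\ge\zeta H_iT$.*

*Proof.* Since $\zeta\le1/5$, Lemma C.1 applies and gives $\alpha U_i^*\ge(\alpha-\zeta)H_i$. The expected reward per round is at most $(f_i+2\zeta)H_i\le(\alpha_0+3\zeta)H_i$. The difference is at least $\zeta H_i$. ∎

**Lemma C.3 (Realizing the Ties).** *Let $m\le d$. There are an open set $\Omega\subseteq\Theta_+$ of full measure and continuous maps $z_v:\Omega\to\mathbb R^d$ such that, for every $\theta\in\Omega$, the points $z_v(\theta)$ are distinct and $\theta_e^\top(z_u(\theta)-z_v(\theta))=0$ for every edge $e=uv$.*

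*Proof.* Process the vertices in lexicographic order, and put the first at zero. A later vertex $v$ has $p$ earlier neighbors, with $1\le p\le m\le d$. Set the last $d-p$ coordinates of $z_v$ to $1+\max_{u<v}\|z_u\|_\infty$. Determine the first $p$ coordinates from the equations $\theta_{uv}^\top z_v=\theta_{uv}^\top z_u$, one for each earlier neighbor $u$. This requires a $p\times p$ minor of the profile to be nonzero. All these minors are nonzero on an open set of full measure, and the maps $z_v$ are continuous there.

We show by induction that the points are distinct almost everywhere. If $p<d$, the last coordinate distinguishes $z_v$ from all earlier points. Suppose that $p=d$ and $z_v=z_w$ for some $w<v$. Since $d\ge2$, the vertex $v$ has an earlier neighbor $u\ne w$, and then $\theta_{uv}^\top(z_w-z_u)=0$. The vector $z_w-z_u$ does not depend on $\theta_{uv}$, and by induction it is nonzero almost everywhere. So this equation holds only on a null set. Distinctness is an open condition, and it defines $\Omega$. ∎

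## D Proof of Proposition 3.5

Use the market of Appendix C with $M=2$. Then $N_0\le4^m\le N$ and $\alpha_0=1/(1+m/2)$. Let $\zeta=(\alpha-\alpha_0)/5$. For $\sigma\in(0,1/2]$, give arm $j$ the context $(1/2,\sigma j/K)$ if it is good and $(\zeta/2,\sigma j/K)$ if it is poor. Consider profiles with
$$\theta_i=(\psi_i,\omega_i)\in[1/4,1/2]\times[-1/2,1/2],\qquad\sigma\max_i|\omega_i|\le\tau:=\frac\zeta{8\sqrt{NT}}.$$
The utilities satisfy the bounds of Lemma C.2 with $H_i=\psi_i/2\ge1/8$.

Fix $\psi$ and $\sigma$. Under $\omega=0$, some core player $i$ has $f_i\le\alpha_0$. Let $a$ be a vertex to which it is attached. Any permitted $\omega$ shifts each mean reward by at most $\tau$, so Pinsker's inequality gives
$$f_i\le\alpha_0+\tau\sqrt{NT}/2\le\alpha_0+\zeta.$$
For each edge $e$, one of the two signs of $\omega_e$ makes its player prefer the far endpoint. For every permitted $\omega$ with these signs, Lemma C.2 gives $Reg_i^\alpha(T)\ge\gamma T$ with $\gamma=\zeta/8$.

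For the first claim, take $\sigma=1/2$ and $\psi_i=1/2$, put $\theta_i^0=(1/2,0)$, and let $\omega$ be small.

For the second claim, take $\sigma=\tau$, so that the whole box of profiles is permitted. For every $T$, the profiles with regret at least $\gamma T$ fill at least a fraction $2^{-N}$ of the box. By the reverse Fatou lemma, so do the profiles for which this happens for infinitely many $T$. ∎

## E Proof of Theorem 4.1

Define $\kappa$ as in Definition 2, with two changes. Restrict $X$ to $\rho$-separated tuples of the form $(\phi_j(z_j))_j$, and require $|I|\ge d_0|S|+1$.

**Positivity of $\kappa$.** Draw the $\theta_i$ independently and uniformly from the unit ball, and let $0<h\le\rho/4$. If $\kappa<h$, there are an admissible $X$, a set $S$ of $s$ arms and $d_0s+1$ players, each of which has a pair $j\ne k$ in $S$ with $|\theta_i^\top(x_j-x_k)|\le2h$.

Since the $\phi_j$ are Lipschitz, we can round $(x_j)_{j\in S}$ to one of $O(h^{-d_0s})$ fixed tuples while moving each context by at most $h$. Each of these players then has inner product at most $4h$, in absolute value, with a rounded difference of norm at least $\rho/2$. For a fixed tuple, this happens to $d_0s+1$ players with probability $O(h^{d_0s+1})$. The hidden constants do not depend on $h$. A union bound over the tuples and over $S$ gives $\mathbb P(\kappa<h)=O(h)$. Hence $\kappa>0$ almost surely.

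**The algorithm.** Run PaO with $b=d_0$ and $\varepsilon=0$, with two modifications. Drop the requirement that $i^\circ$ be booked at $j^\circ$. Match only the probe pair whenever no booking exists or $W_t>\xi:=(Q_1/T)^{1/3}$.

**The regret.** Lemmas B.1 and B.2 are unaffected. If no booking exists, Hall's theorem gives a set $I$ of undecided players whose candidates form a set $S$ with $|I|\ge d_0|S|+1$. On $\mathcal E_t$, the argument of Lemma B.3 then yields $W_t\ge\kappa\rho/4$.

In probe-only rounds the probe is surely matched, so Lemma F.2 bounds the sum of $W_t^2$ over these rounds by $Q_1$. At most $Q_1/\xi^2+16Q_1/(\kappa\rho)^2$ of them therefore satisfy $\mathcal E_t$, and each costs at most 2. Every other round satisfying $\mathcal E_t$ costs at most $6\xi$, as in Case 5 of Appendix B. The rounds in which $\mathcal E_t$ fails cost at most 2 in expectation. Since $2Q_1/\xi^2+6\xi T=8Q_1^{1/3}T^{2/3}$, the stated bound follows.

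**Optimality.** Take $d=d_0$ and $\phi_j(z)=z/\sqrt{d_0}$. All contexts used in Appendix C have this form, so Theorem 3.3 applies with $m=d_0$ and arbitrarily large $M$. ∎

## F Technical Lemmas

In both lemmas, $x_1,x_2,\dots\in\mathbb R^d$ have norm at most one, and $V_t=\lambda I+\sum_{s<t}x_sx_s^\top$.

**Lemma F.1** (Abbasi-Yadkori et al., 2011, Theorem 2). *Let $(x_t)$ be predictable, and let $y_t=\vartheta^\top x_t+\epsilon_t$, where $\|\vartheta\|\le B$ and the noise is conditionally 1-subgaussian. Put $\hat\vartheta_t=V_t^{-1}\sum_{s<t}x_sy_s$. With probability at least $1-\beta$, for all $t\le T$,*
$$\|\hat\vartheta_t-\vartheta\|_{V_t}\le\sqrt{d\log\frac{1+T/\lambda}\beta}+\sqrt\lambda B.$$

**Lemma F.2** (Abbasi-Yadkori et al., 2011, Lemma 11). *If $\lambda\ge1$, then*
$$\sum_{t\le T}\|x_t\|^2_{V_t^{-1}}\le2d\log\Big(1+\frac T{d\lambda}\Big).$$
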